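# Exact moderate and large deviations for convex M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact size of the deviation probabilities of M-estimators over convex, possibly nondifferentiable, kernels, for i.i.d. data in a fixed dimension. Suppose that the population criterion is differentiable. Suppose also that the score has an envelope with an exponential moment, has a nondegenerate saddlepoint, and satisfies Cramér's condition uniformly. We prove that the law of the estimator then has, on compact sets, a saddlepoint expansion to every order in $1/n$.

We apply this to location and bounded-design regression with a convex loss of polynomial growth, a smooth error density of suitable decay, and nonsingular Hessian and score covariance. We obtain Edgeworth expansions of every order, and tail probabilities with relative error $O(1/n)$ uniformly up to deviations of a small fixed size. Without Cramér's condition, the probability of a deviation of size $t$ in these models is still obtained with relative error $O(t+n^{-1/2})$. The examples include the spatial median, Huber's estimator and regression quantiles.

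**Key Words:** M-estimators, moderate deviations, large deviations, saddlepoint approximation, Monge–Ampère measure.

**AMS subject classification:** 60F10, 62E20, 62F12.

## 1 Introduction

We look for the tail probabilities of M-estimators up to a factor that tends to one. Let $X,X_1,X_2,\dots$ be i.i.d., and let $\Theta\subset\mathbb R^d$ be open and convex. Let the kernel $g(x,\theta)$ be measurable in $x$ and convex in $\theta\in\Theta$, and put
$$F_n(\theta)=\sum_{i=1}^n g(X_i,\theta).\tag{1.1}$$
An M-estimator is any random variable $\hat\theta_n$ that minimizes $F_n$ when the minimum is attained, and takes a value outside $\mathbb R^d$ otherwise. Ties may be broken in any way.

Arcones (2002) proved under mild conditions that, if $a_n\to\infty$ and $a_nn^{-1/2}\to0$, then
$$a_n^{-2}\log\Pr\{n^{1/2}|\hat\theta_n-\theta_0|\ge a_n\}\to-(2\|\Omega\|)^{-1}.\tag{1.2}$$
Here $\theta_0$ is the target and $\|\Omega\|$ is the largest eigenvalue of the asymptotic covariance $\Omega$. Arcones (2006) gave logarithmic results for fixed deviations. Statement (1.2) leaves a factor $\exp(o(a_n^2))$ undetermined, so it cannot be used to compute a significance level. Its proof replaces $\hat\theta_n$ by an average. For a kernel with a kink, this replacement already has an error of order $n^{-3/4}$ (Kiefer, 1967), and there is no Taylor expansion with which to continue.

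For smooth kernels the exact answer is known. Let $h(x,\theta)$ be the gradient of $g(x,\cdot)$, and define $\lambda(\theta)$ and $I(\theta)$ by
$$E[h(X,\theta)e^{\lambda(\theta)^\top h(X,\theta)}]=0,\qquad I(\theta)=-\log E[e^{\lambda(\theta)^\top h(X,\theta)}].\tag{1.3}$$
Under $P_\theta$, let the observations be i.i.d. with density $e^{\lambda(\theta)^\top h(x,\theta)+I(\theta)}$ with respect to the law of $X$. Let $\Sigma(\theta)$ be the covariance of $h(X,\theta)$ under $P_\theta$. The saddlepoint approximation to the density of $\hat\theta_n$ is
$$\Big(\frac n{2\pi}\Big)^{d/2}e^{-nI(\theta)}\,\frac{\det E_\theta[\nabla h(X,\theta)]}{(\det\Sigma(\theta))^{1/2}}.\tag{1.4}$$
See Field and Hampel (1982), Field (1982), Skovgaard (1990), Jensen and Wood (1998), and Almudevar, Field and Robinson (2000). The multivariate proofs use the derivative of $h$ at the root, together with density assumptions on the score. The Edgeworth expansions of Bhattacharya and Ghosh (1978) need one more derivative of the kernel for each further term.

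Nonsmooth kernels have been treated precisely in two situations. If $d=1$, monotonicity reduces the problem to sums of independent variables (Daniels, 1983; Jurečková, Kallenberg and Veraverbeke, 1988; Bentkus, Bloznelis and Götze, 1997). Regression quantiles have an explicit finite sample density (Koenker and Bassett, 1978), and refined approximations for them are in De Angelis, Hall and Young (1993), Portnoy (2012), and Ronchetti and Sabolová (2016). For general multivariate M-estimators, Shao and Zhang (2022) bound the absolute error of the normal approximation. We know of no earlier saddlepoint theorem for general nonsmooth convex kernels in several dimensions.

We show that convexity can replace all the derivatives of the kernel. Theorem 2.2 extends (1.4) to a complete expansion in powers of $1/n$. It assumes a differentiable population criterion, an exponential moment, a nondegenerate solution of (1.3), and Cramér's condition. It needs neither a population Hessian nor a density for the data.

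Theorem 2.4 turns this into explicit tail formulas for nondegenerate regression models with a bounded design and a smooth error density. Its first part does not use Cramér's condition, and gives the exact form of (1.2) in these models over the whole range $a_n=o(n^{1/2})$. Our moment assumptions are stronger than those in Theorem 2.1 of Arcones (2002), and we treat exact minimizers only.

The proof has two main steps. First, we add a small random linear term to $F_n$ and find an exact formula for the law of the perturbed minimizer. In this formula the lack of smoothness is confined to at most $d$ observations. Second, we remove the perturbation by a connectedness argument, whose error is bounded by the same formula applied to $g+|\theta|^2/2$.

Several ingredients are classical. These are the change of variables behind Skovgaard's density formula, the expansion of a determinant in mixed discriminants, measures on the graph of a subdifferential (Colesanti and Hug, 2000), and the parametrization of that graph by Minty (1962). Random linear terms are used by Chaudhuri, Monteleoni and Sarwate (2011) for privacy. Areces, Duchi and Sommers (2026a,b) use Minty's parametrization and random linear terms to find nearly stationary points of nonsmooth problems.

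Section 2 contains the results and examples, and Section 3 the proofs.

We write $\partial F$ for the subdifferential, $\operatorname{bd}B$ for the boundary of $B$, and $B^\eta$ for its closed $\eta$-neighborhood. The standard normal distribution function is $\Phi$. We put $S_n(\theta)=\sum_{i\le n}h(X_i,\theta)$. The positive constants $c,C$ may change at each occurrence. They may depend on the model, on the compact set $K$ and on the order $s$ below, but not on $n$ or on the event considered.

## 2 Exact deviations for M-estimators

Let $U$ be a bounded open convex set with $\bar U\subset\Theta$, and let $K\subset U$ be compact. We use the following conditions.

**(A1)** On a fixed neighborhood of $\bar U$, the function $g(x,\cdot)$ has a measurable Lipschitz constant $L(x)$, and $E[L(X)^de^{bL(X)}]<\infty$ for some $b>0$.

**(A2)** For each $\theta\in U$, with probability one $g(X,\cdot)$ has a gradient $h(X,\theta)$ at $\theta$.

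**(A3)** For each $\theta\in U$, the vector $h(X,\theta)$ is not concentrated on a hyperplane, and (1.3) has a solution with $|\lambda(\theta)|<b$.

**(C)** $\sup_{\theta\in U}\sup_{|\zeta|\ge1}|E[e^{i\zeta^\top h(X,\theta)}]|<1$.

The null set in (A2) may depend on $\theta$. Comparing one-sided partial derivatives shows that (A2) only asks for differentiability on $U$ of the population criterion $G(\theta)=E[g(X,\theta)-g(X,\theta_1)]$, where $\theta_1\in U$ is fixed.

For a convex function $F$ and a Borel set $A\subset U\times\mathbb R^d$, let
$$\Gamma_F(A)=\operatorname{Leb}\{p:\ p\in\partial F(\theta)\text{ and }(\theta,p)\in A\text{ for some }\theta\}.$$
The first marginal of $\Gamma_F$ is the Monge–Ampère measure of $F$. Note that $p\in\partial F_n(\theta)$ means that $\theta$ minimizes $F_n$ after the linear function with gradient $p$ is subtracted.

**Theorem 2.1.** *Assume (A1) and (A2). There are unique finite positive measures $\Lambda_1,\dots,\Lambda_d$ on $U\times\mathbb R^d$ such that, for each $n\ge1$ and each Borel $\Psi\ge0$,*
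$$E\int\Psi\,d\Gamma_{F_n}=\sum_{k=1}^{\min(n,d)}\binom nk\int E[\Psi(\theta,a+S_{n-k}(\theta))]\,\Lambda_k(d\theta,da).\tag{2.1}$$
*Moreover, $\int e^{b|a|}\,d\Lambda_k<\infty$.*

Integrating over $a$ only, define the measures
$$\mu(d\theta)=\sum_{k=1}^d\int e^{b|a|}\Lambda_k(d\theta,da),\qquad
\nu_0(d\theta)=\frac{e^{dI(\theta)}}{d!\,(\det\Sigma(\theta))^{1/2}}\int e^{\lambda(\theta)^\top a}\Lambda_d(d\theta,da).$$
Let $\bar\mu$ be the measure $\mu$ of the kernel $g(x,\theta)+|\theta|^2/2$. Let $\varphi_\theta(\zeta)=E_\theta[e^{i\zeta^\top h(X,\theta)}]$. Our main result is the following.

**Theorem 2.2.** *Assume (A1)–(A3) and (C). There are signed measures $\nu_1,\nu_2,\dots$, not depending on $n$, with $|\nu_j|\le C_j\mu$ on $K$, such that the following holds. Put*
$$Q_{n,s}(B)=\Big(\frac n{2\pi}\Big)^{d/2}\sum_{j=0}^{s-1}n^{-j}\int_Be^{-nI}\,d\nu_j .$$
*For each $s\ge1$, all large $n$, every M-estimator and every Borel set $B\subset K$,*
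$$|\Pr\{\hat\theta_n\in B\}-Q_{n,s}(B)|\le Cn^{d/2}\Big(n^{-s}\int_Be^{-nI}d\mu+\int_{(\operatorname{bd}B)^{\eta_n}}e^{-nI}d\bar\mu\Big),\tag{2.2}$$
*where $\eta_n=e^{-cn}$. If also $\sup_{\theta\in U}\int|\varphi_\theta(\zeta)|^q\,d\zeta<\infty$ for some $q\geq 1$, the last integral in (2.2) can be omitted.*

Both error terms keep the factor $e^{-nI}$, so (2.2) is informative for exponentially small probabilities. The proof of Theorem 2.1 shows that $\nu_0$ has the same null sets as the Monge–Ampère measure of $G$. It also shows that $\Lambda_k=0$ for $k<d$ if each $g(x,\cdot)$ depends on $\theta$ through a single linear form. In that case, if $L$ is bounded, the first error term for $s=1$ is at most $Cn^{-1}Q_{n,1}(B)$, however degenerate the curvature of $G$ may be.

We now make the expansion explicit for location and regression.

**(R1)** $X=(Y,Z)$, where $Y\in\mathbb R^m$ and $Z$ is a bounded random $m\times d$ matrix. Also $\Theta=\mathbb R^d$ and $g(X,\theta)=\rho(Z\theta-Y)$, where $\rho:\mathbb R^m\to\mathbb R$ is convex. For some $\gamma\ge0$, $|p|\le C(1+|w|^\gamma)$ whenever $p\in\partial\rho(w)$.

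**(R2)** Given $Z=z$, the vector $Y$ has a $C^\infty$ density $f(y|z)$. For some $\beta>0$ and each $j\ge0$, its partial derivatives of order $j$ in $y$ are bounded in absolute value by $C_j(1+|y|)^{-m-1}e^{-\beta|y|^\gamma}$.

For a Lipschitz loss we take $\gamma=0$, and then Cauchy errors are allowed. The linear model need not be correct. Let $\rho_\epsilon$ be the convolution of $\rho$ with a smooth probability density supported in the ball of radius $\epsilon\le1$. Let $h_\epsilon$ and $A_\epsilon$ be the gradient and the Hessian in $\theta$ of $\rho_\epsilon(Z\theta-Y)$.

**Theorem 2.3.** *Assume (R1) and (R2). There is $b>0$, arbitrary if $\gamma=0$, such that (A1) and (A2) hold for every $U$. Suppose that (A3) holds on $U$ with this $b$. Then $\lambda$, $I$ and $\Sigma$ are $C^\infty$, the measures $\mu$ and $\bar\mu$ have bounded densities, and each $\nu_j$ has a $C^\infty$ density $c_j$. Furthermore,*
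$$c_0(\theta)=\frac{\det V(\theta)}{(\det\Sigma(\theta))^{1/2}},\qquad V(\theta)=e^{I(\theta)}\lim_{\epsilon\to0}E[e^{\lambda(\theta)^\top h_\epsilon}A_\epsilon].\tag{2.3}$$

The definition of the $\nu_j$, given in (3.6), does not involve (C). For tail probabilities we add the usual nondegeneracy condition.

**(R3)** $E[h(X,\theta_0)]=0$, and the matrices $\Sigma_0=\operatorname{Cov}h(X,\theta_0)$ and $V_0=\nabla^2G(\theta_0)$ are positive definite.

Under (R1)–(R3), we take for $U$ a small enough open ball centered at $\theta_0$, and for $K$ a smaller concentric closed ball. We shall see that (A3) holds and that $I$ is uniformly convex on $U$. For a unit vector $v$ and small $t$, let $\theta_t$ minimize $I$ over $\{\theta\in U:v^\top(\theta-\theta_0)=t\}$. Put
$$J(t)=I(\theta_t),\qquad H(t)=\det\nabla^2I(\theta_t)\cdot v^\top(\nabla^2I(\theta_t))^{-1}v,$$
$$r=(2nJ(t))^{1/2},\qquad \tilde r=\frac{n^{1/2}J'(t)H(t)^{1/2}}{c_0(\theta_t)}.$$

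**Theorem 2.4.** *Assume (R1)–(R3). There is $t_1>0$ such that the following statements hold for large $n$, uniformly in $|v|=1$ and $0<t\le t_1$.*

*(i) With no further assumption,*
$$\Pr\{v^\top(\hat\theta_n-\theta_0)\ge t\}=(1-\Phi(r))\,\big(1+O(t+n^{-1/2})\big),\tag{2.4}$$
$$\Pr\{|\hat\theta_n-\theta_0|\ge t\}=\Big(\frac n{2\pi}\Big)^{d/2}\int_{K\cap\{|\theta-\theta_0|\ge t\}}e^{-nI}c_0\,d\theta\ \big(1+O(t+n^{-1/2})\big).\tag{2.5}$$

*(ii) If (C) holds, the relative error in (2.5) is $O(n^{-1})$, and*
$$\Pr\{v^\top(\hat\theta_n-\theta_0)\ge t\}=\Big\{1-\Phi(r)+\Phi'(r)\Big(\frac1{\tilde r}-\frac1r\Big)\Big\}\big(1+O(n^{-1})\big).\tag{2.6}$$

With $t=a_nn^{-1/2}$, formula (2.5) determines the probability in (1.2) up to a factor $1+O(a_nn^{-1/2})$. Here $\Omega=V_0^{-1}\Sigma_0V_0^{-1}$. For $t=x(v^\top\Omega v/n)^{1/2}$ we have $r=x+O(x^2n^{-1/2})$. So for $0<x\le n^{1/6}$ the probability in (2.4) equals
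$$(1-\Phi(x))\big(1+O((1+x^3)n^{-1/2})\big),$$
as in Cramér's theorem for sums.

Formula (2.6) has the form found for sums by Lugannani and Rice (1980). For fixed $t\in(0,t_1]$, it gives an analogue of the theorem of Bahadur and Ranga Rao (1960):
$$\Pr\{v^\top(\hat\theta_n-\theta_0)\ge t\}=\frac{c_0(\theta_t)\,e^{-nJ(t)}}{J'(t)(2\pi nH(t))^{1/2}}\big(1+O(n^{-1})\big).$$

**Corollary 2.1.** *Assume (R1)–(R3) and (C). There are polynomials $p_1,p_2,\dots$ such that, for each $s\ge1$, uniformly over convex Borel sets $A$,*
$$\Pr\{n^{1/2}(\hat\theta_n-\theta_0)\in A\}=\int_A\Big(1+\sum_{j=1}^{s-1}n^{-j/2}p_j\Big)\,dN(0,\Omega)+O(n^{-s/2}).$$

Thus, under these conditions, the powers of $n^{-1/4}$ that a kink produces in the stochastic expansion never appear in the distribution.

**Example 2.1.** (Spatial median). Let $m=d\ge2$, $Z=\mathrm{Id}$ and $\rho(w)=|w|$. Let $f>0$ satisfy (R2) with $\gamma=0$. The score $h=(\theta-Y)/|\theta-Y|$ has full support on the unit sphere, so (A3) holds on every $U$ if $b$ is large.

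Under both measures, the density of $h$ with respect to surface measure is bounded uniformly in $\theta\in U$. The Fourier transform of surface measure is $O(|\zeta|^{-(d-1)/2})$, so its fifth convolution power has a bounded density. Hence $S_5(\theta)$ has a uniformly bounded density supported in a fixed ball. This gives (C) and, by Plancherel's theorem, $\sup_\theta\int|\varphi_\theta|^{10}<\infty$.

Therefore, on every compact set, the spatial median has for large $n$ the density
$$\Big(\frac n{2\pi}\Big)^{d/2}e^{-nI(\theta)}\frac{\det E_\theta[|\theta-Y|^{-1}(\mathrm{Id}-hh^\top)]}{(\det\Sigma(\theta))^{1/2}}\big(1+O(n^{-1})\big).$$
The expansion continues to every order, although the Hessian of the kernel has no moment of order $d$.

**Example 2.2.** (Huber and $L_p$ regression). Let $m=1$ and assume (R1)–(R3). Suppose that $f(y|z)$ is bounded below on bounded sets of $y$, uniformly in $z$. Suppose also that $\rho$ has a continuous positive second derivative on some interval, as Huber's loss and $|w|^p$, $p>1$, do.

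Then the conditional law of $\rho'(Z\theta-Y)$ given $Z$ dominates a fixed multiple of a uniform law. Since $Z$ is bounded and $E[Z^\top Z]$ is nonsingular, $\Pr\{|Z\zeta|\ge c\}\ge c$ for $|\zeta|\ge1$. These two facts give (C). So Theorem 2.4 and Corollary 2.1 apply, with an intercept and discrete regressors allowed.

**Example 2.3.** (Regression quantiles). Let $m=1$ and $\rho(w)=\max(w,0)-\alpha w$, where $0<\alpha<1$. Assume (R1)–(R3) with $\gamma=0$. The substitution $p=\rho_\epsilon'(w)$ in (2.3) gives
$$V(\theta)=e^{I(\theta)}E\Big[Z^\top Z\,f(Z\theta|Z)\int_{-\alpha}^{1-\alpha}e^{pZ\lambda(\theta)}dp\Big].$$
So the exponential weight is averaged across the jump of the score. Theorem 2.4 (i) applies whatever the law of the bounded design. If this law has an absolutely continuous component in $\mathbb R^d$, and $f$ is bounded below as in Example 2.2, then (C) holds by the Riemann–Lebesgue lemma.

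**Example 2.4.** (Median). Condition (C) cannot be deleted from Theorem 2.2. Let $d=m=1$, $Z=1$ and $\rho(w)=|w|$, and let $f>0$ satisfy (R2) with $\gamma=0$. Then $c_0=2fe^{I}\sinh(\lambda)/\lambda$. For odd $n$, Stirling's formula shows that the density of the median is asymptotic to $(n/2\pi)^{1/2}e^{-nI}\,2fe^{I}$. The two expressions differ by the factor $\sinh(\lambda)/\lambda$.

The same lattice effect occurs for regression quantiles with an intercept. There the formula of Koenker and Bassett (1978) can take the place of Theorem 2.1. Let $\mathbf Z$ be the matrix with rows $Z_1,\dots,Z_d$, and let
$$\Pi(u)=\Big\{\sum_{j=1}^d(x_j-\alpha)Z_j^\top:\ x\in[0,1]^d,\ \sum_{j=1}^dx_j\in u+\mathbb Z\Big\}.$$

**Theorem 2.5.** *Let $m=1$, $d\ge2$ and $\rho(w)=\max(w,0)-\alpha w$, with $0<\alpha<1$. Let $Z=(1,Z_*)$, where $Z_*$ has a bounded density in $\mathbb R^{d-1}$. Assume (R1) and (R2) with $\gamma=0$, and (A3). Then, for each $s\geq1$ and large $n$, $\hat\theta_n$ has on $K$ the density*
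$$\Big(\frac n{2\pi}\Big)^{d/2}e^{-nI(\theta)}\Big\{\sum_{j=0}^{s-1}n^{-j}c_j(\theta,n\alpha)+O(n^{-s})\Big\}.$$
*Each $c_j(\theta,u)$ has period one in $u$, and each of its derivatives in $\theta$ is bounded on $K\times\mathbb R$. With $da$ denoting $(d-1)$-dimensional volume,*
$$c_0(\theta,u)=\frac{e^{dI(\theta)}}{d!\,(\det\Sigma(\theta))^{1/2}}E\Big[|\det\mathbf Z|\prod_{j=1}^df(Z_j\theta|Z_j)\int_{\Pi(u)}e^{\lambda(\theta)^\top a}da\Big].$$
*If (R3) holds, the conclusions of Theorem 2.4 (ii) are true with $c_0(\cdot,n\alpha)$ in place of $c_0$. So is that of Corollary 2.1, with polynomials depending on the fractional part of $n\alpha$.*

## 3 Proofs

We use the following fact (Rockafellar, 1970, Theorem 24.5). If finite convex functions $F_j$ converge pointwise to $F$ on an open convex set, if $\theta_j\to\theta$ in that set, and if $F$ is differentiable at $\theta$, then every choice of $p_j\in\partial F_j(\theta_j)$ converges to $\nabla F(\theta)$.

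**Proof of Theorem 2.1.** For convex $F$, let $F^*(p)=\max_{\theta\in\bar U}(p^\top\theta-F(\theta))$. This finite convex function is differentiable at almost every $p$, and there $\nabla F^*(p)$ is the unique maximizer. So, extending $\Psi$ by zero for $\theta\notin U$,
$$\int\Psi\,d\Gamma_F=\int\Psi(\nabla F^*(p),p)\,dp.\tag{3.1}$$
Thus $\Gamma_F$ is a measure. By the fact above, applied to the conjugates, it is vaguely continuous under uniform convergence of $F$ on $\bar U$. If $F$ is $C^2$, the area formula gives
$$\int\Psi\,d\Gamma_F=\int_U\Psi(\theta,\nabla F(\theta))\det\nabla^2F(\theta)\,d\theta.\tag{3.2}$$

Let $A_1,A_2,\dots$ be positive semidefinite $d\times d$ matrices. The polynomial $\det(x_1A_1+\dots+x_kA_k)$ is homogeneous of degree $d$. Its coefficients are nonnegative, by the Cauchy–Binet formula applied to rank one decompositions of the $A_i$. Let $\Delta(A_1,\dots,A_k)$ be the sum of the coefficients of the monomials that contain all of $x_1,\dots,x_k$. Then
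$$\det\sum_{i=1}^nA_i=\sum_{k=1}^{\min(n,d)}\ \sum_{i_1<\dots<i_k}\Delta(A_{i_1},\dots,A_{i_k}).\tag{3.3}$$

Suppose first that the kernel is $C^2$, and let $A_i(\theta)=\nabla^2g(X_i,\theta)$. Define $\Lambda_k$ by
$$\int\Psi\,d\Lambda_k=\int_UE[\Psi(\theta,S_k(\theta))\,\Delta(A_1(\theta),\dots,A_k(\theta))]\,d\theta.\tag{3.4}$$
Then (2.1) follows from (3.2), (3.3), Tonelli's theorem and independence. Taking $n=k$ shows that $\Lambda_k\le E\Gamma_{F_k}$. Hence, with $\ell=\sum_{i\le k}L(X_i)$,
$$\int e^{b|a|}d\Lambda_k\le CE[\ell^de^{b\ell}]<\infty.\tag{3.5}$$

In general, take any $C^2$ convex kernels $g_\epsilon$ such that $g_\epsilon(x,\cdot)\to g(x,\cdot)$ uniformly on $\bar U$ and $|\nabla g_\epsilon|\le L$ on $U$. Convolution provides such kernels. By (3.5), their measures $\Lambda_k^\epsilon$ converge weakly on $\bar U\times\mathbb R^d$ along a subsequence. Let $\Lambda_k$ be the restrictions of the limits to $U\times\mathbb R^d$.

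Let $\Psi$ be continuous with compact support in $U\times\mathbb R^d$. The left side of (2.1) for $g_\epsilon$ converges to that for $g$, by (3.1) and bounded convergence. If $\theta_\epsilon\to\theta\in U$, then (A2) gives $\nabla g_\epsilon(X,\theta_\epsilon)\to h(X,\theta)$ a.s. So the integrands on the right side converge to their limit along every convergent sequence $(\theta_\epsilon,a_\epsilon)$. They are uniformly bounded, and they vanish for $\theta$ near $\operatorname{bd}U$. Hence their integrals converge, and (2.1) holds for this $\Psi$.

Both sides of (2.1) define finite measures, so the identity extends to Borel $\Psi$. The cases $n=1,\dots,d$ determine $\Lambda_1,\dots,\Lambda_d$ successively, and they give (3.5) again. In particular, $\Lambda_k^\epsilon\to\Lambda_k$ vaguely without passing to a subsequence.

We record two consequences. For $k=d$, the function $\Delta$ is multilinear and $\Delta(A,\dots,A)=d!\det A$. So the first marginal of $\Lambda_d$ is $d!$ times the Monge–Ampère measure of $G$, first for the convolved kernels and then in the limit. Also, if all the $A_i$ have rank at most one, then $\Delta(A_1,\dots,A_k)=0$ for $k<d$. This proves the remarks after Theorem 2.2. □

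The next lemma will remove the linear perturbation.

**Lemma 3.1.** *Let $F$ be convex on $\Theta$, let $\emptyset\ne B\subset K$, and let*
$$D(F)=\min\{|p|:p\in\partial F(\theta),\ \theta\in\operatorname{bd}B\}.$$

*(i) If $|u|<D(F)$, the sets of minimizers of $F(\theta)$ and of $F(\theta)-u^\top\theta$ are either both nonempty subsets of $B$, or both disjoint from $B$.*

*(ii) If $D(F)\le y$ and $(\operatorname{bd}B)^{y/n}\subset U$, then, with $\omega_d$ the volume of the unit ball,*
$$\Gamma_{F+n|\cdot|^2/2}\{(\theta,w):\ \theta\in(\operatorname{bd}B)^{y/n},\ |w-n\theta|\le2y\}\ge\omega_dy^d.$$

**Proof.** (i) For $|u|<D(F)$, the convex set $M(u)=\{\theta:u\in\partial F(\theta)\}$ misses $\operatorname{bd}B$. So it either lies in the interior of $B$ or misses $\bar B$. Let $T$ be the set of $u$ in the open ball of radius $D(F)$ for which $M(u)$ meets $\bar B$. It is closed in that ball, because $\partial F$ has a closed graph and $\bar B$ is compact.

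If $u\in T$, the minimum of $F(\theta)-u^\top\theta$ over $\operatorname{bd}B$ is strictly larger than its minimum over $\bar B$. This persists when $u$ is moved slightly. The minimum over $\bar B$ is then attained at an interior point, which is a global minimizer by convexity. So $T$ is open. Hence $T$ is empty or is the whole ball.

(ii) Take $\theta_1\in\operatorname{bd}B$ and $p_1\in\partial F(\theta_1)$ with $|p_1|\le y$. Put $w_1=p_1+n\theta_1$, and let $|w-w_1|<y$. If $|\theta-\theta_1|=y/n$ and $p\in\partial F(\theta)$, the monotonicity of $\partial F$ gives
$$(p+n\theta-w)^\top(\theta-\theta_1)\ge n|\theta-\theta_1|^2-|w-w_1||\theta-\theta_1|>0.$$
So the minimum of $F(\theta)+n|\theta|^2/2-w^\top\theta$ over the ball $|\theta-\theta_1|\le y/n$ is attained at an interior point $\theta$. There $p=w-n\theta$ belongs to $\partial F(\theta)$.

The two terms in $w-w_1=(p-p_1)+n(\theta-\theta_1)$ have a nonnegative inner product. Hence $|p-p_1|<y$ and $|p|\le2y$. Thus every $w$ in a ball of radius $y$ is counted. □

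Assume (A1)–(A3), and fix a compact set $K_1\subset U$ with $K$ in its interior. By (A2), $h(X,\theta)$ is continuous in probability as a function of $\theta$. By dominated convergence, $E[e^{\lambda^\top h(X,\theta)}]$ and its derivatives in $\lambda$ are jointly continuous for $|\lambda|<b$. Strict convexity and the implicit function theorem show that $\lambda(\cdot)$, $I$ and $\Sigma$ are continuous.

So on $K_1$ we have $|\lambda|\le b-c$ and $\Sigma\ge c\,\mathrm{Id}$, and each moment of $h$ under $P_\theta$ is bounded. Since $E_\theta[h]=0$, there is $\zeta_0\in(0,1]$ such that, for $\theta\in K_1$ and $|\zeta|\le\zeta_0$, each derivative of $\log\varphi_\theta(\zeta)$ is bounded and $|\varphi_\theta(\zeta)|\le e^{-c|\zeta|^2}$. For $0<\sigma\le1/\zeta_0$, put
$$\chi_n(\sigma)=n^{d/2}\sup_{\theta\in K_1}\int_{\zeta_0<|\zeta|\le1/\sigma}|\varphi_\theta(\zeta)|^{n-d}d\zeta .$$

Take a nonzero, nonnegative, even, smooth function supported in the ball of radius $1/2$. Let $\kappa$ be the square of its Fourier transform, normalized to be a probability density. Then $\kappa$ is even, rapidly decreasing and positive on the closed unit ball, and $\hat\kappa$ vanishes outside the unit ball. Put $\kappa_\sigma(p)=\sigma^{-d}\kappa(p/\sigma)$. The following is a local limit theorem of a standard kind.

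**Lemma 3.2.** *There are polynomials $q_{k,j}(\theta,a)$ in $a$, with $q_{k,0}=1$, whose coefficients are polynomials in the entries of $\Sigma(\theta)^{-1}$ and the cumulants of $h$ under $P_\theta$, with the following properties. Let $n\ge2d$, $1\le k\le d$, $\theta\in K_1$, $a\in\mathbb R^d$, and $T=a+S_{n-k}(\theta)$.*

*(i) For $s\ge1$ and $0<\sigma\le1/\zeta_0$,*
$$\Big|(2\pi n)^{d/2}E_\theta[\kappa_\sigma(T)]-\sum_{j<s}\frac{n^{-j}q_{k,j}(\theta,a)}{(\det\Sigma(\theta))^{1/2}}\Big|\le C\Big(\frac{(1+|a|)^{2s}}{n^{s}}+\frac{\sigma^2}n+\chi_n(\sigma)\Big).$$

*(ii) If $\chi_n(\sigma)\le1$, then $P_\theta\{|T|\le y\}\le Cn^{-d/2}y^d$ for $y\ge\sigma$, and $E_\theta[|T|\kappa_\sigma(T)]\le C\sigma n^{-d/2}$.*

**Proof.** By Fourier inversion,
$$E_\theta[\kappa_\sigma(T)]=(2\pi)^{-d}\int e^{i\zeta^\top a}\varphi_\theta(\zeta)^{n-k}\hat\kappa(\sigma\zeta)\,d\zeta.$$
The region $|\zeta|>\zeta_0$ contributes at most $n^{-d/2}\chi_n(\sigma)$. On $|\zeta|\le\zeta_0$, replacing $\hat\kappa(\sigma\zeta)$ by one costs at most $C\sigma^2n^{-1-d/2}$.

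Put $\zeta=\epsilon x$ with $\epsilon=n^{-1/2}$. The remaining integrand is
$$\exp\{i\epsilon x^\top a+(\epsilon^{-2}-k)\log\varphi_\theta(\epsilon x)\}.$$
Regard it as a function of $\epsilon\in[0,n^{-1/2}]$, with $|x|\le\zeta_0n^{1/2}$ fixed. We have
$$\epsilon^{-2}\log\varphi_\theta(\epsilon x)=\int_0^1(1-u)\,x^\top\nabla^2\log\varphi_\theta(u\epsilon x)\,x\,du.$$
So the $j$th derivative of the integrand in $\epsilon$ is bounded by $C(1+|a|)^j(1+|x|)^{3j}e^{-c|x|^2}$.

Expand at $\epsilon=0$ with a remainder of order $2s$. Each coefficient is $e^{-x^\top\Sigma x/2}$ times a polynomial in $x$, $a$ and the cumulants. The integrand is unchanged by $(\epsilon,x)\mapsto(-\epsilon,-x)$, so the odd coefficients integrate to zero. Extending the integrals of the even ones to $\mathbb R^d$ costs at most $C(1+|a|)^{2s}e^{-cn}$. This proves (i).

If $\chi_n(\sigma)\le1$, the inversion formula gives $E_\theta[\kappa_\sigma(T)]\le Cn^{-d/2}$ for all $a$. Hence $P_\theta\{|T|\le\sigma\}\le Cn^{-d/2}\sigma^d$ for all $a$. Covering by balls of radius $\sigma$ gives the first claim in (ii). The second follows by summing over the ball $|T|\le\sigma$ and the shells $2^l\sigma<|T|\le2^{l+1}\sigma$. □

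Define $\nu_j$ as the coefficient of $n^{-j}$ in the formal series
$$(\det\Sigma(\theta))^{-1/2}\sum_{k=1}^dn^{-d}\binom nk\sum_{l\ge0}n^{-l}\int q_{k,l}(\theta,a)\,e^{kI(\theta)+\lambda(\theta)^\top a}\Lambda_k(d\theta,da).\tag{3.6}$$
For $j=0$ this agrees with Section 2. Since $|\lambda|\le b-c$, we have $|\nu_j|\le C_j\mu$ on $K_1$. Write
$$\mu_{n,R}(A)=n^{d/2}\int_Ae^{-nI+2R|\lambda|}d\mu,$$
and define $\bar\mu_{n,R}$ in the same way.

**Lemma 3.3.** *Assume (A1)–(A3). Let $0<\sigma\le1/\zeta_0$, $\sigma\le R\le n^{1/2}/\zeta_0$ and $\chi_n(\sigma)\le1$. Let $\xi$ have density $\kappa_\sigma$, and put $\tau=\min(R,\max(\sigma,|\xi|))$. For $n\ge n_0$ and Borel $B\subset K$,*
$$|\Pr\{\hat\theta_n\in B\}-Q_{n,s}(B)|\le C\Big(n^{-s}+\frac\sigma R+\chi_n(\sigma)\Big)\mu_{n,R}(B)+CE\big[\bar\mu_{n,R}((\operatorname{bd}B)^{\tau/n})\big].$$
*Here $C$ and $n_0$ do not depend on $\sigma$ or $R$.*

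**Proof.** Take $\xi$ independent of the sample. Choose $n_0\ge2d$ so that $K^{R/n}\subset K_1$ for $n\ge n_0$. For $T=a+S_{n-k}(\theta)$ and Borel $\psi\ge0$, a change of measure gives
$$E[\psi(T)]=e^{-nI(\theta)}\,e^{kI(\theta)+\lambda(\theta)^\top a}\,E_\theta[e^{-\lambda(\theta)^\top T}\psi(T)].\tag{3.7}$$

First we treat the perturbed minimizer. By (3.1),
$$W:=\Pr\{|\xi|\le R,\ \nabla F_n^*(\xi)\in B\}=E\int\mathbf 1_B(\theta)\kappa_\sigma(p)\mathbf 1\{|p|\le R\}\,d\Gamma_{F_n}.$$
Apply (2.1) and then (3.7). For all $p$,
$$\big|e^{-\lambda^\top p}\mathbf 1\{|p|\le R\}-1\big|\le e^{R|\lambda|}|p|/R.$$
So, by Lemma 3.2 (ii), the tilted expectation in (3.7) differs from $E_\theta[\kappa_\sigma(T)]$ by at most $Ce^{R|\lambda|}n^{-d/2}\sigma/R$. Now use Lemma 3.2 (i), the bound $\sigma^2/n\le C\sigma/R$, and the bound $(1+|a|)^je^{\lambda^\top a}\le C_je^{b|a|}$. By (3.6),
$$|W-Q_{n,s}(B)|\le C\big(n^{-s}+\sigma/R+\chi_n(\sigma)\big)\mu_{n,R}(B).\tag{3.8}$$

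Next we bound the chance of a small subgradient on the boundary. The variable $D=D(F_n)$ is measurable, since $D(\cdot)$ is lower semicontinuous under uniform convergence on $\bar U$. Let $\bar\Lambda_k$ be the measures of Theorem 2.1 for the kernel $g+|\theta|^2/2$, whose score is $h+\theta$. For $\sigma\le y\le R$, Lemma 3.1 (ii) and (2.1) give
$$\omega_dy^d\Pr\{D\le y\}\le\sum_{k=1}^d\binom nk\int_{\theta\in(\operatorname{bd}B)^{y/n}}\Pr\{|a-k\theta+S_{n-k}(\theta)|\le2y\}\,d\bar\Lambda_k.$$
By (3.7) and Lemma 3.2 (ii), the integrand is at most $Cn^{-d/2}y^de^{-nI+2R|\lambda|}e^{b|a|}$. Therefore
$$\Pr\{D\le y\}\le C\bar\mu_{n,R}((\operatorname{bd}B)^{y/n}).\tag{3.9}$$

Finally, by Lemma 3.1 (i), the events $\{\hat\theta_n\in B\}$ and $\{\nabla F_n^*(\xi)\in B\}$ agree a.s. on $\{|\xi|<D\}$. Conditioning on $\xi$ and using (3.9), we get
$$\big|\Pr\{|\xi|\le R\}\Pr\{\hat\theta_n\in B\}-W\big|\le\Pr\{D\le\tau\}\le CE\big[\bar\mu_{n,R}((\operatorname{bd}B)^{\tau/n})\big].$$
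We also have $\Pr\{|\xi|\le R\}\ge c$, $\Pr\{|\xi|>R\}\le C\sigma/R$ and $|Q_{n,s}(B)|\le C\mu_{n,R}(B)$. Together with (3.8), these bounds prove the lemma. □

**Proof of Theorem 2.2.** We first transfer (C) to $P_\theta$. The density of $P_\theta$ is at least $e^{-bL}$. Writing $1-|\varphi_\theta(\zeta)|^2$ as the expectation of $1-\cos\zeta^\top(h(X_1,\theta)-h(X_2,\theta))$, we obtain for each $y>0$
$$1-|\varphi_\theta(\zeta)|^2\ge e^{-2by}\big(1-|E[e^{i\zeta^\top h(X,\theta)}]|^2-4\Pr\{L(X)>y\}\big).$$
For a large fixed $y$, the right side is at least $c$ when $|\zeta|\ge1$. The inequality $1-|\varphi_\theta(2\zeta)|^2\le4(1-|\varphi_\theta(\zeta)|^2)$ then gives $|\varphi_\theta(\zeta)|\le\varrho<1$ for $|\zeta|\ge\zeta_0$.

So $\chi_n(\sigma)\le Cn^{d/2}\sigma^{-d}\varrho^n$. Take $\sigma=e^{-2cn}$ and $R=e^{-cn}$ with $c$ small. Then $\chi_n(\sigma)$ and $\sigma/R$ are exponentially small, and Lemma 3.3 gives (2.2).

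Under the integrability assumption, $\chi_n(\sigma)\le Cn^{d/2}\varrho^n$ for all $\sigma$. Apply Lemma 3.3 to a compact neighborhood of $K$, with $R=\sigma^{1/2}$, and let $\sigma\to0$. This gives (2.2) without its last term whenever $\bar\mu(\operatorname{bd}B)=0$. By regularity, any Borel subset of $K$ can be approximated, for both $\mu$ and the law of $\hat\theta_n$, by finite unions of balls with $\bar\mu$-null boundaries. The inequality passes to the limit. □

**Proof of Theorem 2.3.** There is $C_0$ such that $|Z^\top\nabla\rho_\epsilon(w)|\le C_0(1+|w|^\gamma)$ for all $\epsilon\le1$. Take $b=2^{-\gamma-1}\beta/C_0$ if $\gamma>0$, and any $b$ if $\gamma=0$. We use the inequality $(x+y)^\gamma\le2^\gamma(x^\gamma+y^\gamma)$ for $x,y\geq0$. Near $\bar U$, the kernel and its smoothings have the Lipschitz constant $L=C+2^\gamma C_0|Y|^\gamma$, so (R2) gives (A1). Condition (A2) holds because $Z\theta-Y$ has a density and $\rho$ is differentiable almost everywhere.

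Let $q$ be a monomial and let $N$ be a minor, the empty minor being one. Put
$$T_\epsilon(\theta,\lambda)=E[q(h_\epsilon)e^{\lambda^\top h_\epsilon}N(A_\epsilon)].$$
Changing variables, we have
$$T_\epsilon(\theta,\lambda)=E\int q(Z^\top\nabla\rho_\epsilon(w))\,e^{\lambda^\top Z^\top\nabla\rho_\epsilon(w)}\,N(Z^\top\nabla^2\rho_\epsilon(w)Z)\,f(Z\theta-w|Z)\,dw.$$
Here $\theta$ occurs only in $f$.

Every minor of a positive semidefinite matrix $A$ is at most $\det(\mathrm{Id}+A)$ in absolute value. So, by the Cauchy–Binet formula, (R2) and the choice of $b$, each fixed derivative of the integrand in $(\theta,\lambda)$ is bounded, for $\theta\in U$ and $|\lambda|\le b$, by
$$C(1+|w|)^{-m-1}(1+|w|^\gamma)^{-m}\det(\mathrm{Id}+\nabla^2\rho_\epsilon(w)).\tag{3.10}$$
The integral of this determinant over a unit cube centered at $w_0$ is the volume of the image of the cube under $w\mapsto w+\nabla\rho_\epsilon(w)$. That volume is at most $C(1+|w_0|^\gamma)^m$. Summing over cubes, we see that every derivative of $T_\epsilon$ is bounded uniformly in $\epsilon$.

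Along a subsequence, all the $T_\epsilon$ therefore converge locally uniformly to $C^\infty$ functions. The case $q=N=1$ and the implicit function theorem show that $\lambda$, $I$ and all the cumulants of $h$ under $P_\theta$ are $C^\infty$.

By Laplace's expansion, $\Delta(A_1,\dots,A_k)$ is a linear combination of products $N_1(A_1)\cdots N_k(A_k)$ of minors. By (3.4) and independence, the measure
$$\int q(a)e^{\lambda(\theta)^\top a}\Lambda_k^\epsilon(d\theta,da)$$
has a density that is a fixed polynomial in functions of the form $T_\epsilon(\theta,\lambda(\theta))$. Vague convergence, (3.5) and $|\lambda(\theta)|<b$ allow us to pass to the limit. So each $\nu_j$ has a $C^\infty$ density.

The bound (3.10) also gives $E[e^{b|h_\epsilon|}|N(A_\epsilon)|]\le C$. The minors of $A_\epsilon+\mathrm{Id}$ are linear combinations of those of $A_\epsilon$. Hence the measures $\mu$ and $\bar\mu$ of the smoothed kernels have uniformly bounded densities, and this bound persists in the limit.

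It remains to see that the limit in (2.3) exists. Let $\Psi$ be continuous with compact support and let $M$ be positive definite. By the vague continuity of $\Gamma$, applied in $\mathbb R^m$ to $\rho_\epsilon(w)+uw^\top Mw/2$, the integral
$$\int\Psi(w,\nabla\rho_\epsilon(w))\det(\nabla^2\rho_\epsilon(w)+uM)\,dw$$
converges for each $u>0$. It is a polynomial in $u$, so its coefficients converge. The coefficient of $u^{m-1}$ in the determinant is $\det M\operatorname{tr}(M^{-1}\nabla^2\rho_\epsilon)$. Varying $M$ shows that $\int\Psi(w,\nabla\rho_\epsilon)\nabla^2\rho_\epsilon\,dw$ converges. The summable bound over cubes then gives the existence of $V(\theta)$. The formula for $c_0$ follows from the multilinearity of $\Delta$ for $k=d$. □

**Proof of Theorem 2.4.** By the implicit function theorem, (A3) holds near $\theta_0$, and
$$\lambda(\theta)=-\Sigma_0^{-1}V_0(\theta-\theta_0)+O(|\theta-\theta_0|^2).$$
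So $I$ and $\nabla I$ vanish at $\theta_0$, and $\nabla^2I(\theta_0)=\Omega^{-1}$. Since $E[h_\epsilon]$ converges together with its derivatives, $V(\theta_0)=V_0$. Thus
$$c_0(\theta_0)=(\det\nabla^2I(\theta_0))^{1/2}.\tag{3.11}$$
Take $U$ so small that $c\,\mathrm{Id}\le\nabla^2I\le C\,\mathrm{Id}$, $c_0\ge c$ and $|\lambda(\theta)|\le C|\theta-\theta_0|$ on $U$. All estimates below are uniform in $v$, by compactness.

We first recall the usual exponential consistency argument (see Haberman, 1989). On a small sphere centered at $\theta_0$, we have $G-G(\theta_0)\ge3\eta>0$. Take a finite $\eta/(E[L]+1)$-net of this sphere. By Chernoff's bound, outside an event of probability $Ce^{-cn}$, we have $\sum_i L(X_i)\le n(E[L]+1)$ and $F_n-F_n(\theta_0)\ge2n\eta$ on the net. Then $F_n>F_n(\theta_0)$ on the whole sphere. By convexity, for each fixed $y>0$,
$$\Pr\{|\hat\theta_n-\theta_0|<y\}\ge1-Ce^{-cn}.\tag{3.12}$$

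Choose $u_1>0$ so that, for $|u|\le2u_1$, the point $\theta_u$ is smooth in $u$ and its distance to $\theta_0$ is at most half the radius of $K$. Then $|\theta_u-\theta_0|\le C|u|$ and $J''(u)=1/(v^\top(\nabla^2I(\theta_u))^{-1}v)$. Let $B$ be either of the sets
$$B_1=\{\theta\in K:t\le v^\top(\theta-\theta_0)\le u_1\},\qquad B_2=\{\theta\in K:|\theta-\theta_0|\ge t\}.$$
Take $t_1\le\min(u_1,1)/2$. Put $\delta=t+n^{-1/2}$, and let $0<y\le R\le1/(\zeta_0\delta)$. We claim that, if $t_1$ is small enough,
$$\mu_{n,R}(B)\le CQ_{n,1}(B),\qquad\bar\mu_{n,R}((\operatorname{bd}B)^{y/n})\le C(y\delta+n^{-1})Q_{n,1}(B).\tag{3.13}$$

To prove this, consider a function $j$ with $j(0)=j'(0)=0$ and $c\le j''\le C$. Since $R|u|\le C+Cn^{1/2}|u-t|$,
$$e^{-nj(u)+CR|u|}\le C\exp\{-nj(t)-nj'(t)(u-t)-cn(u-t)^2\}.$$
Also $ct\le j'(t)\le Ct$. Fix an integer $l\ge0$ and an endpoint $u_*\ge u_1$, and put $M=\delta^{l-1}n^{-1}e^{-nj(t)}$. It follows that
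$$\int_t^{u_*}u^le^{-nj(u)+CRu}du\le CM,\qquad\int_{|u-t|\le y/n}|u|^le^{-nj(u)+CR|u|}du\le Cy\delta M.$$
Restricting to $1/2\le n\delta(u-t)\le1$ gives $\int_t^{u_*}u^le^{-nj(u)}du\ge cM$.

For $B_2$, use these three bounds on each ray from $\theta_0$, with $l=d-1$. For $B_1$, use them with $j=J$ and $l=0$, after integrating over the slices $v^\top(\theta-\theta_0)=u$. On such a slice $I\ge J(u)+c|\theta-\theta_u|^2$, so the integral of $e^{-nI+2R|\lambda|}$ is at most $Cn^{-(d-1)/2}e^{-nJ(u)+CR|u|}$. By Laplace's method, the integral of $e^{-nI}c_0$ over the slice of $K$ is
$$(2\pi/n)^{(d-1)/2}e^{-nJ(u)}c_0(\theta_u)H(u)^{-1/2}(1+O(n^{-1})).\tag{3.14}$$

In both cases $Q_{n,1}(B)\ge cn^{-1/2}e^{-Cnt_1^2}$. The part of $\operatorname{bd}B$ not yet considered is at distance at least $u_1$ from $\theta_0$, so its neighborhood contributes at most $Ce^{-cn}$. For small $t_1$ this is $O(n^{-1})Q_{n,1}(B)$, and (3.13) follows. In the same way, (3.12) shows that $\Pr\{\hat\theta_n\in B\}$ differs from the required probability by $O(n^{-1})Q_{n,1}(B)$.

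Since $E[\tau]\le C\sigma$, Lemma 3.3 and (3.13) show that the required probability is
$$Q_{n,1}(B)\big(1+O(n^{-1}+\sigma/R+\chi_n(\sigma)+\sigma\delta)\big).$$
In general, take $\sigma=1/\zeta_0$ and $R=\sigma/\delta$. Then $\chi_n(\sigma)=0$, and the relative error is $O(\delta)$. Under (C), take $\sigma$ and $R$ as in the proof of Theorem 2.2. The relative error is then $O(n^{-1})$. This proves both claims about (2.5).

It remains to evaluate $Q_{n,1}(B_1)$. Integrate (3.14) using the smooth change of variable $w=w(u)=\operatorname{sign}(u)(2J(u))^{1/2}$. Up to a factor $1+O(n^{-1})$, the result is
$$\int_{w(t)}^{w(u_1)}n^{1/2}\Phi'(n^{1/2}w)\,k(w)\,dw,\qquad k(w)=\frac{c_0(\theta_u)\,w}{H(u)^{1/2}J'(u)}.$$
The function $k$ is smooth and positive, so this integral is of the exact order of $1-\Phi(r)$. By (3.11), $k(0)=1$. Write $k(w)=1+wk_1(w)$ and integrate the second term by parts. The integral becomes
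$$1-\Phi(r)+n^{-1/2}\Phi'(r)k_1(w(t))+O(n^{-1})(1-\Phi(r)).$$
Now $n^{-1/2}k_1(w(t))=1/\tilde r-1/r$, which gives (2.6). Also $n^{-1/2}\Phi'(r)\le C\delta(1-\Phi(r))$, which gives (2.4). □

**Proof of Corollary 2.1.** Apply Theorems 2.2 and 2.3 to the convex set $B=K\cap(\theta_0+n^{-1/2}A)$. The volume of $(\operatorname{bd}B)^{\eta_n}$ is at most $C\eta_n$. By (3.12), the probability is therefore $Q_{n,s}(B)+O(n^{-s})$.

Put $\theta=\theta_0+\epsilon x$ with $\epsilon=n^{-1/2}$. The integrand in $Q_{n,s}(B)$ becomes
$$(2\pi)^{-d/2}\exp\{-\epsilon^{-2}I(\theta_0+\epsilon x)\}\sum_{j<s}\epsilon^{2j}c_j(\theta_0+\epsilon x).$$
As in Lemma 3.2, its $j$th derivative in $\epsilon$ is bounded by $C(1+|x|)^{3j}e^{-c|x|^2}$. By (3.11), its Taylor coefficients at zero are polynomials times the $N(0,\Omega)$ density, and the first polynomial is one. Expanding with a remainder of order $s$ proves the claim. □

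**Proof of Theorem 2.5.** Let $n>d$. With probability one, any $d$ of the $Z_i$ are linearly independent, and no $\theta$ fits $d+1$ observations exactly. The minimizers of $F_n$ form a nonempty polytope, each vertex of which fits $d$ observations.

The point $\theta$ that fits the first $d$ observations is a minimizer exactly when $-\sum_{i>d}h(X_i,\theta)$ lies in the parallelepiped
$$\Pi=\sum_{j\le d}[-\alpha,1-\alpha]Z_j^\top.$$
It is the only minimizer if that vector lies in the interior of $\Pi$. Given the first $d$ observations, that vector has a density with respect to $(d-1)$-dimensional volume on the hyperplanes $a_1\in(n-d)\alpha+\mathbb Z$. Each facet of $\Pi$ is parallel to some $Z_j^\top$, whose first coordinate is one. So the facets meet these hyperplanes in null sets, and the minimizer is a.s. unique.

The change of variables $Y_j=Z_j\theta$, $j\le d$, now gives the density of $\hat\theta_n$ as
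$$\binom ndE\Big[|\det\mathbf Z|\prod_{j=1}^df(Z_j\theta|Z_j)\,\Pr\{-S_{n-d}(\theta)\in\Pi\mid\mathbf Z\}\Big],\tag{3.15}$$
where $S_{n-d}(\theta)$ is taken independent of $\mathbf Z$. The hyperplanes cut $\Pi$ in $\Pi(n\alpha)$. By a change of measure and Fourier inversion, the probability in (3.15) is
$$e^{-(n-d)I(\theta)}\int_{\Pi(n\alpha)}e^{\lambda(\theta)^\top a}\,(2\pi)^{-d}\int_{[-\pi,\pi]\times\mathbb R^{d-1}}e^{i\zeta^\top a}\varphi_\theta(\zeta)^{n-d}\,d\zeta\,da.$$

To justify the inversion, note that under $P_\theta$ the score has a uniformly bounded density on two hyperplanes, with bounded support. So the integral of $|\varphi_\theta|^2$ over the strip is bounded. Write $\zeta=(\zeta_1,\zeta_*)$. For each $\eta>0$, the same density bound keeps $|\varphi_\theta|$ away from one when $|\zeta_*|\ge\eta$. The first coordinate of the score is a centered Bernoulli$(\alpha)$ variable under $P_\theta$. Hence, for small $\eta$, $|\varphi_\theta|$ also stays away from one when $|\zeta_*|<\eta$ and $\zeta_0/2\le|\zeta_1|\le\pi$.

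The region $|\zeta|>\zeta_0$ therefore contributes $O(e^{-cn})$ to the inner integral. The region $|\zeta|\le\zeta_0$ was expanded in the proof of Lemma 3.2. Substituting that expansion in (3.15) gives the stated density and the formula for $c_0$. The coefficients are uniformly smooth in $\theta$, because $f$, $\lambda$, $I$ and the cumulants are smooth, while $Z$ and $\Pi$ are bounded.

Finally, $\Pi$ is a union of translates of the segment $[0,1]Z_1^\top$, and almost every one of them meets $\Pi(u)$ exactly once. Projecting along $Z_1^\top$ shows that the $(d-1)$-dimensional volume of $\Pi(u)$ is $|\det\mathbf Z|$. Also
$$E\Big[(\det\mathbf Z)^2\prod_{j}f(Z_j\theta_0|Z_j)\Big]=d!\det V_0.$$
So under (R3), $c_0(\theta_0,u)$ satisfies (3.11) for every $u$. The last claims follow by integrating the density as in the two preceding proofs, and using (3.12). □
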